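# Exponential lower bounds for sparsifying the last Steiglitz–McBride regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse rational models can be computed by convex optimization if the Steiglitz–McBride iteration is run on the full model and its last regression is passed to a sparse estimator. OE-SPARSEVA, due to Rojas, Tóth and Hjalmarsson, is built in this way and was stated to have the oracle property. We show that this property fails, by a factor exponential in the number $n$ of candidate numerator coefficients. In open loop, with the correct denominator order and assuming an efficient first stage, the asymptotic covariance grows at least like $|\rho|^{-2n}$ for every nonzero pole $\rho$ of the plant. We then drop the assumption on the first stage for the plant $q^{-1}/(1-\alpha q^{-1})$, $0<\alpha<1$, with white Gaussian input and noise, $N$ samples, and an ARX prefilter of order between $n+\log^3N$ and $N^{1/5}$. Here we compute the loss exactly and show that no shrinkage penalty removes it. For large $n$ and $N$, with probability at least $\alpha/13$, every shrinkage estimate with $k$ nonzero numerator coefficients has squared $H_2$ error at least $c\,\alpha^{2k}\min\{1,\alpha^{-2n}/N\}$, whatever its tuning and number of iterations. With the BIC tolerance, OE-SPARSEVA misses the support of this plant with probability tending to one if $n\to\infty$, $N\ge\alpha^{-4n}$ and $\log N=o(\alpha^{-2n}/n)$.**

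## I. Introduction

A user of system identification often knows how many poles a plant has, but not at which lags the input acts. The natural response is to allow a long numerator and let a sparse estimator discard the unnecessary coefficients. An estimator has the *oracle property* if this precaution is asymptotically free, that is, if it is as accurate as an efficient estimator that is told the true support.

Sparse estimation of rational models is complicated by the non-convexity of the prediction error cost. Rojas, Tóth and Hjalmarsson [1] avoid this difficulty with OE-SPARSEVA. The method whitens the data with a high-order ARX model, runs the Steiglitz–McBride iteration [2] on the full model, and applies a weighted $\ell_1$ estimator to the last regression. Theorem 5.5(3) of [1] states that the result has the oracle property. The conclusions of [1] propose studying corrected versions of AIC or BIC for short or noisy data records.

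Both stages have been analyzed separately. Convergence of the iteration for infinite data is treated in [3]. With the ARX prefilter, the converged estimate is asymptotically efficient in open loop [4], and a variant that uses a simulated output needs only one iteration [5]. Finite-sample upper bounds for the sparse stage, in ordinary regression, are given in [6].

It is also known that sparsifying a quadratic criterion is efficient when its Hessian matches the information matrix [7], [8], and need not be efficient otherwise; see [9] for a recent instance. That principle is our starting point. Existing lower bounds for sparse estimators concern other effects: parameters that shrink with the sample size [10], a loss polynomial in the dimension for residual-constrained $\ell_1$ minimization [11], and specially constructed designs on which separable penalties converge slowly [12]. The bounds below are exponential, and they hold at a fixed plant with two nonzero parameters and white input.

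The mechanism is simple. For a first-order plant with pole $\alpha$, an error in the pole can be compensated by $n$ numerator coefficients, up to a remainder of relative size $\alpha^n$. The full model therefore locates the pole only to within $\alpha^{-n}N^{-1/2}$, although its transfer function is accurate. In the last regression, the output noise creates a quadratic term that ties the new pole to the pole of the prefilter. Deleting numerator coefficients removes the compensation and leaves this term in place.

Our first contribution is to quantify the resulting loss. It is exponential for every plant with a nonzero pole, given the correct denominator order, open-loop data and an efficient first stage. For a first-order plant with white Gaussian signals we analyze the whole algorithm and obtain the exact loss, which disproves [1, Theorem 5.5(3)].

Our second contribution shows, for this first-order plant, how little can be gained by changing the sparse stage. One lower bound covers all shrinkage penalties, weights, tolerances and stopping rules simultaneously, even if they are chosen with knowledge of the plant. We also determine the tolerance at which the true structure becomes feasible. The BIC choice requires a sample size doubly exponential in $n$ to reach it.

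Sections II and III give the notation and the setting, and Section IV describes the estimators. The results are stated in Section V and evaluated numerically in Section VI. Section VII concludes, and the proofs are in the appendices.

## II. Notation

Let $z=q^{-1}$ be the delay operator. For filters $p=\sum_{j\ge0}p_jz^j$ and $r$, put $(p,r)=\sum_jp_jr_j$, $\|p\|_2^2=(p,p)$ and $\|p\|_1=\sum_j|p_j|$. Signals vanish for $t\le0$, so all filters start at rest. For signals, $\langle x,x'\rangle=N^{-1}\sum_{t=1}^Nx_tx'_t$ and $|x|^2=\langle x,x\rangle$.

The symbol $\Rightarrow$ denotes convergence in distribution, and $\chi^2$ variables in the same formula are independent. Limits are taken as $N\to\infty$ unless stated otherwise.

## III. Problem setup

The data $\{u_t,y_t\}_{t=1}^N$ are generated by

$$y=Gu+He,\qquad G=B_{\rm o}/A_{\rm o}. \tag{1}$$

The polynomials $A_{\rm o}$ and $B_{\rm o}$ are coprime, $A_{\rm o}(0)=1$, $B_{\rm o}(0)=0$, and $A_{\rm o}$ is stable of degree $n_a\ge1$. The rational filter $H$ is monic, stable and inversely stable. The noise $e$ is white Gaussian with variance $\sigma^2>0$. The input is stationary and independent of $e$, and its spectrum is bounded above and away from zero.

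The model is $B/A$, where $A=1+\sum_{i=1}^{n_a}a_iz^i$, $B=\sum_{j=1}^nb_jz^j$ and $n\ge\deg B_{\rm o}$. Its parameter vector is $\theta$, with true value $\theta^{\rm o}$ and true support $S$. Since the denominator order is correct, the model is identifiable for every $n$.

## IV. Methods

### A. OE-SPARSEVA

Algorithm 2 of [1] consists of the following steps.

i) Fit an ARX model $Wy=B_{\rm HO}u+\hat e$ of order $m$ by least squares. For a prefilter $F$, define

$$V_F(\theta)=\big|W(Ay-Bu)/F\big|^2. \tag{2}$$

ii) Starting from $F=1$, repeatedly replace $F$ by the polynomial $A$ of the minimizer of $V_F$. Let $V$ be the last cost and $\hat\theta$ its minimizer.

iii) For a fixed $\gamma>0$ and a tolerance $\varepsilon_N$, solve

$$\min_\theta\ \sum_i|\theta_i|/|\hat\theta_i|^\gamma\quad\text{s.t.}\quad V(\theta)\le(1+\varepsilon_N)V(\hat\theta). \tag{3}$$

iv) Minimize $V$ over the support of the solution of (3), obtaining $\tilde\theta$.

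Step ii) is run to convergence, except in Theorem 5.3, where it may be stopped at any time.

### B. Assumptions

Let $\Gamma=\mathrm E\,\varphi_t\varphi_t^\top$ in steady state, where

$$\varphi=(HA_{\rm o})^{-1}[-zy,\dots,-z^{n_a}y,\ zu,\dots,z^nu]^\top. \tag{4}$$

Define $M$ in the same way with $Gu$ in place of $y$. Then $M\succ0$, and $M/\sigma^2$ is the information matrix per sample. Let $\Gamma_N$ be half the Hessian of $V$.

*Assumption 1 (Efficient first stage):* For each fixed $n$,

$$\sqrt N(\hat\theta-\theta^{\rm o})\Rightarrow\mathcal N(0,\sigma^2M^{-1}),\qquad\Gamma_N\xrightarrow{p}\Gamma,\qquad V(\hat\theta)\xrightarrow{p}\sigma^2. \tag{5}$$

These are the premises used in [1, Appendix F], with the limit $\Gamma$ written out. Only Theorem 5.1 assumes them. The other theorems use the following assumption instead.

*Assumption 2 (First-order plant):* The input is white Gaussian with unit variance, $H=1$, and

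$$G=\frac{z}{1-\alpha z},\qquad0<\alpha<1. \tag{6}$$

The orders $n$ and $m$ may depend on $N$, subject to

$$n+\log^3N\le m\le N^{1/5}. \tag{7}$$

In this case we write $A=1-az$, $F=1-fz$ and $V_f=V_F$. Constants $c,C>0$ depend only on $\alpha$ and $\sigma$.

### C. Shrinkage estimates

*Definition 4.1:* A pair $(a,B)$ is a *shrinkage estimate for* $V_f$ if

$$a\,\frac{\partial V_f}{\partial a}(a,B)\le0. \tag{8}$$

If (8) fails, moving $a$ slightly towards zero lowers $V_f$. Hence (8) holds for:

- every solution of (3), with any positive weights and any tolerance;
- every local minimizer of $V_f$ plus a penalty that is nondecreasing in $|a|$, such as the LASSO, the adaptive LASSO, SCAD or the $\ell_0$ penalty;
- every least-squares fit on any subset of the parameters.

A model with $|a|\ge1$ is assigned infinite error.

## V. Main results

### A. Loss of the oracle property

The oracle covariance is $\sigma^2M_{SS}^{-1}$, which does not depend on $n$.

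*Theorem 5.1 (General plants):* Under Assumption 1, let $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$. For each fixed $n$, Step iii) selects $S$ with probability tending to one, and $\sqrt N(\tilde\theta-\theta^{\rm o})_S\Rightarrow\mathcal N(0,\Sigma_n)$. For every $\rho\in\mathbb C\setminus\{0\}$ with $A_{\rm o}(1/\rho)=0$,

$$\liminf_{n\to\infty}\ |\rho|^{2n}\operatorname{tr}\Sigma_n>0. \tag{9}$$

*Proof:* See Appendix B. ■

For the first-order plant the loss can be computed exactly. Define

$$\mu_k=\frac{\alpha^{2k-2}}{(1-\alpha^2)^3},\quad\kappa=\frac{\sigma^2}{1-\alpha^2},\quad\omega_k=\frac{\kappa}{\kappa+\mu_k},\quad\lambda_{n,k}=1+\omega_k^2\big(\alpha^{-2(n-k)}-1\big). \tag{10}$$

*Theorem 5.2 (Exact loss):* Under Assumption 2, fix $1\le k\le n$. Step ii) converges with probability tending to one. Let $\tilde G_k$ be the model that minimizes $V$ subject to $b_j=0$ for $j>k$. Then

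$$\frac{N}{\sigma^2}\|\tilde G_k-G\|_2^2\ \Rightarrow\ \chi_k^2+\lambda_{n,k}\,\chi_1^2. \tag{11}$$

The asymptotic variance of its pole is $\lambda_{n,k}$ times the Cramér–Rao bound $\sigma^2/\mu_k$ of this submodel. If $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$, then OE-SPARSEVA returns $\tilde G_1$ with probability tending to one.

*Proof:* See Appendix C. ■

*Remark 5.1:* Since $\lambda_{n,1}>1$ for $n\ge2$, one spare coefficient destroys the oracle property at every noise level. For the full model, the limit in (11) is $\chi^2_{n+1}$. Thus, for large $n$, the sparse model has the correct support but is exponentially less accurate than the dense model from which it was computed.

### B. A lower bound for all shrinkage estimates

*Theorem 5.3 (Sparsity against accuracy):* There are $c,n_0,N_0>0$, depending only on $\alpha$ and $\sigma$, with the following property. Let Assumption 2 hold with $n\ge n_0$ and $N\ge N_0$. With probability at least $\alpha/13$, for every iterate $f$ of Step ii) and every shrinkage estimate $(a,B)$ for $V_f$,

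$$\Big\|\frac{B}{1-az}-G\Big\|_2^2\ \ge\ c\,\alpha^{2k}\min\Big\{1,\frac{\alpha^{-2n}}{N}\Big\}, \tag{12}$$

where $k$ is the number of nonzero coefficients of $B$.

*Proof:* See Appendix D. ■

*Remark 5.2:* For fixed $n$ and large $N$, Theorem 5.2 shows that the order in (12) is attained, up to an additive term of order $k/N$. For $N\le\alpha^{-2n}$, the bound is $c\alpha^{2k}$, which is the order of the error made by truncating the impulse response after $k$ terms. In this range, on the event of the theorem, the denominator improves the error by at most a constant factor.

*Remark 5.3:* The estimation problem itself is easy. With the signals of Assumption 2, consider any plant $bz^d/(1-az)$ with $|a|\le\alpha$, $1\le|b|\le2$ and $1\le d\le n\le\sqrt N$. By Lemma A.1, with probability tending to one, every $\hat g_j=\langle z^ju,y\rangle$ is within $C(\log N/N)^{1/2}$ of the true impulse response coefficient. Let $\hat d$ be the first $j\ge1$ with $|\hat g_j|\ge1/2$, and put $\hat b=\hat g_{\hat d}$ and $\hat a=\hat g_{\hat d+1}/\hat g_{\hat d}$. This two-parameter model has squared error $O(\log N/N)$. In contrast, (12) with $k=1$ stays above a constant up to $N=\alpha^{-2n}$.

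### C. The choice of tolerance

Let $\varepsilon^*$ be the smallest tolerance for which the constraint set of (3) contains a vector supported in $S$.

*Theorem 5.4 (Smallest admissible tolerance):* Under Assumption 2, let $n\to\infty$ with $N\ge\alpha^{-4n}$. Step ii) converges with probability tending to one, and

$$N\alpha^{2n-2}\varepsilon^*\ \Rightarrow\ \omega_1\chi_1^2. \tag{13}$$

Consequently, if $N\alpha^{2n}\varepsilon_N\to0$, the probability that OE-SPARSEVA selects $S$ tends to zero.

*Proof:* See Appendix E. ■

The AIC choice $\varepsilon_N=2(n+1)/N$ of [1] always satisfies the last condition. The BIC choice $\varepsilon_N=(n+1)\log N/N$ satisfies it whenever $\log N=o(\alpha^{-2n}/n)$.

## VI. Numerical example

Take $\alpha=1/2$. The table gives the mean of the limit law (11). The entries are evaluations of (10), not simulations.

| | $n=2$ | $n=4$ | $n=8$ | $n=12$ |
|---|---|---|---|---|
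| Oracle | 2 | 2 | 2 | 2 |
| Full model | 3 | 5 | 9 | 13 |
| OE-SPARSEVA, $\sigma^2=0.1$ | 2.01 | 2.18 | 48.5 | $1.2\cdot10^4$ |
| OE-SPARSEVA, $\sigma^2=1$ | 2.39 | 10.2 | 2125 | $5.4\cdot10^5$ |

For fixed $n$, the excess $\lambda_{n,1}-1$ is of order $\sigma^4$ as $\sigma\to0$. It is therefore hard to detect when the noise is weak and the numerator order is nearly correct.

## VII. Conclusions

An efficient dense estimator followed by an oracle procedure for linear regression can be exponentially inefficient. For the first-order plant of Assumption 2, no choice of shrinkage penalty, tolerance or stopping rule avoids this. In particular, a corrected information criterion cannot do so.

The bounds concern methods that keep the regression produced by the unpenalized iteration on the full model. They do not cover penalties applied inside the iteration, or regressions built from a simulated output as in [5]. For fixed $n$, rerunning Step ii) on the selected support restores the oracle property in our example, by the case $n=k=1$ of Theorem 5.2. This repair leaves the selection problem of Theorem 5.4 unchanged.

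## Appendix A. Notation and auxiliary results

Assumption 2 is in force in all appendices except Appendix B. The lemmas below are proved in Appendix F. Put

$$\eta=\sqrt{\log N/N},\qquad\xi_j=\langle z^ju,e\rangle,\qquad\|p\|_*=\sum_j(1+j/\sqrt N)|p_j|.$$

The norm $\|\cdot\|_*$ is submultiplicative. By (7), $m^2\eta\to0$ and $m^2\eta^2=o(N^{-1/2})$.

*Lemma A.1:* There is an event $\Omega_N$, of probability tending to one, on which $\max_t(|u_t|+|e_t|)\le C\sqrt{\log N}$ and, for all filters $p$ and $r$,

$$|\langle pu,re\rangle|\le C\eta\|p\|_1\|r\|_1,$$

$$|\langle pu,ru\rangle-(p,r)|+|\langle pe,re\rangle-\sigma^2(p,r)|\le C\eta\|p\|_1\|r\|_*.$$

From now on, $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that hold on $\Omega_N$ for large $N$. They are uniform in $n$, $m$, $1\le k\le n$ and $f\in I=[0,\bar\alpha]$, where $\bar\alpha=(1+\alpha)/2$. We also use the following consequence of Lemma A.1.

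**(G)** For deterministic filters $p$ with $\|p\|_*=O(1)$, the variables $\sqrt N\langle pu,e\rangle$ are, given $u$, jointly centered Gaussian with covariances $\sigma^2(p,p')+o_p(1)$.

Write $\tilde u=Wu$, $\tilde y=Wy$ and $\tilde e=We$.

*Lemma A.2 (The ARX prefilter):* We have $\|W-1\|_*=O(m\eta)$ and, for all $i\ge1$,

$$\langle z^i\tilde e,\tilde e\rangle=\sum_{i<j\le m}\xi_j\xi_{j-i}+O\big(i\eta^2+\eta\alpha^{(m-i)_+}\big). \tag{14}$$

For filters with $\|p\|_*,\|r\|_*=O(1)$, the two lemmas give

$$\begin{gathered}\langle p\tilde u,r\tilde u\rangle=(p,r)+O(m\eta),\qquad\langle p\tilde e,r\tilde e\rangle=\sigma^2(p,r)+O(m\eta),\\ \langle p\tilde u,r\tilde e\rangle=\langle pu,re\rangle+O(m\eta^2)=O(\eta).\end{gathered} \tag{15}$$

Next, put $x=z\tilde y/F$, $\nu=z\tilde e/F$ and

$$\Delta=(1-az)G-B=z+(\alpha-a)zG-B.$$

The residual in (2) can then be written in two ways:

$$\tilde y-(a-f)x-B\tilde u/F=\Delta\tilde u/F+\tilde e-(a-f)\nu. \tag{16}$$

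The span of $z/F,\dots,z^k/F$ has the orthonormal basis $h_j=z^j$ for $1\le j<k$ and $h_k=\sqrt{1-f^2}\,z^k/F$. Direct computation gives

$$\frac{zG}{F}=\frac1F\Big(\sum_{j=2}^k\alpha^{j-2}z^j+\frac{\alpha^{k-1}fz^k}{1-\alpha f}\Big)+v_k,\qquad v_k=\frac{\alpha^{k-1}z^k}{(1-\alpha f)(1-\alpha z)}\cdot\frac{z-f}{1-fz}.$$

The filter $v_k$ is orthogonal to $h_1,\dots,h_k$, because $v_k/z^k$ is a power series vanishing at $z=f$. Its last factor is all-pass, so

$$\mu_k(f):=\|v_k\|_2^2=\frac{\alpha^{2k-2}}{(1-\alpha f)^2(1-\alpha^2)},\qquad\|v_k\|_*+\|\partial_fv_k\|_*=O(\alpha^k).$$

Let $\kappa(f)=\sigma^2/(1-f^2)$. At $f=\alpha$, these functions equal the constants $\mu_k$ and $\kappa$ of (10).

Let $\Pi_k$ be the orthogonal projection of $\mathbb R^N$ onto the span of the signals $h_j\tilde u$, and let $\Pi_k^\perp$ be its complement. Since $G=z/F+(\alpha-f)zG/F$,

$$\Pi_k^\perp x=\Pi_k^\perp(v_k\tilde u+\nu),\qquad\Pi_k^\perp\tilde y=\Pi_k^\perp\big((\alpha-f)v_k\tilde u+\tilde e\big). \tag{17}$$

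By (16), the minimizer of $V_f$ subject to $\deg B\le k$ has the pole

$$T_k(f)=f+J_k(f)/D_k(f),\qquad J_k=\langle\Pi_k^\perp x,\tilde y\rangle,\quad D_k=|\Pi_k^\perp x|^2. \tag{18}$$

Step ii) iterates $T_n$ from $f=0$. Finally, define

$$L_k(f)=\langle v_ku,e\rangle,\qquad Q_k(f)=\sum_{k\le l<j\le m}f^{j-l-1}\xi_j\xi_l.$$

By Lemma A.1, $L_k=O(\alpha^k\eta)$ and $Q_k=O(m\eta^2)$.

*Lemma A.3 (One iteration):*

1) The Gram matrix of the $h_j\tilde u$ is within $O(m\eta)$ of the identity in operator norm.

2) $|\Pi_k^\perp v_k\tilde u|^2=\mu_k(f)(1+o(1))$, $\ \langle\Pi_k^\perp v_k\tilde u,\tilde e\rangle=L_k(f)+o(\alpha^kN^{-1/2})$, and $\langle\nu,\tilde e\rangle=O(m\eta^2)$.

3) $D_k(f)=\mu_k(f)+\kappa(f)+o(1)$, and

$$J_k(f)=(\alpha-f)\big[\mu_k(f)(1+o(1))+O(\alpha^k\eta)\big]+L_k(f)+Q_k(f)+O(\eta^2)+o(\alpha^kN^{-1/2}). \tag{19}$$

4) $T_k$ is continuous and increasing on $I$.

*Lemma A.4 (The limit of the iteration):* Let $N\ge\alpha^{-4n}$ be large. On $\Omega_N$, the iterates converge to some $\hat\alpha=\alpha+O(N^{-1/4}\sqrt{\log N})$. Moreover, $L_k(\hat\alpha)=L_k(\alpha)+o(\alpha^kN^{-1/2})$ and

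$$J_k(\hat\alpha)=(\alpha-\hat\alpha)\mu_k(1+o(1))+L_k(\alpha)+o(\alpha^kN^{-1/2}), \tag{20}$$

$$\hat\alpha-\alpha=L_n(\alpha)/\mu_n+o_p(\alpha^{-n}N^{-1/2}). \tag{21}$$

## Appendix B. Proof of Theorem 5.1

*Selection.* This step is the sufficiency part of [1, Theorem 5.2]. We give a short proof that uses only $\hat\theta-\theta^{\rm o}=O_p(N^{-1/2})$, $\Gamma_N\xrightarrow{p}\Gamma\succ0$ and $V(\hat\theta)\xrightarrow{p}\sigma^2$.

A solution $\bar\theta$ of (3) satisfies $\bar\theta-\hat\theta=O_p(\sqrt{\varepsilon_N})$. With probability tending to one, its support contains $S$ and the constraint is active. Put $g=\Gamma_N(\hat\theta-\bar\theta)$. The optimality conditions give $g_i\bar\theta_i\ge0$ and $|g_i||\hat\theta_i|^\gamma\le\ell$ for some $\ell\ge0$, with equality whenever $\bar\theta_i\ne0$.

Suppose that $\bar\theta_j\ne0$ for some $j\notin S$. Then $\ell=o_p(\sqrt{\varepsilon_N})$, so $g_S=o_p(\sqrt{\varepsilon_N})$, and

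$$\varepsilon_NV(\hat\theta)=g^\top(\hat\theta-\bar\theta)\le g_S^\top(\hat\theta-\bar\theta)_S+\sum_{i\notin S}g_i\hat\theta_i=o_p(\varepsilon_N).$$

This event therefore has probability tending to zero.

*Covariance.* When $S$ is selected, Step iv) gives

$$(\tilde\theta-\theta^{\rm o})_S=(\Gamma_N)_{SS}^{-1}\big[\Gamma_N(\hat\theta-\theta^{\rm o})\big]_S.$$

Hence $\Sigma_n=\sigma^2PM^{-1}P^\top$, where $P\zeta=\Gamma_{SS}^{-1}(\Gamma\zeta)_S$. By the Cauchy–Schwarz inequality, every nonzero complex vector $\zeta$ satisfies

$$\operatorname{tr}\Sigma_n\ge\sigma^2\|P\zeta\|_2^2/(\zeta^*M\zeta). \tag{22}$$

Choose the denominator part of $\zeta$ to be the coefficients of the polynomial $A_\zeta=zA_{\rm o}/(1-\rho z)$. Choose its numerator part to be those of $B_\zeta$, the truncation of $A_\zeta G=zB_{\rm o}/(1-\rho z)$ at degree $n$. Then

$$\zeta^*M\zeta\le C\|A_\zeta G-B_\zeta\|_2^2\le C|\rho|^{2n},$$

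with constants independent of $n$. In particular, $(M\zeta)_S\to0$ as $n\to\infty$.

By (4), $\Gamma=M+K$, where $K$ vanishes outside the denominator block and has entries $K_{il}=\sigma^2(z^i/A_{\rm o},z^l/A_{\rm o})$ there. For a denominator index $i$,

$$(K\zeta)_i=\sigma^2\Big(\frac{z^i}{A_{\rm o}},\frac{z}{1-\rho z}\Big)=\frac{\sigma^2\rho^{i-1}}{A_{\rm o}(\rho)}\ne0.$$

The set $S$ contains the index of $a_{n_a}$, and $\Gamma_{SS}$ does not depend on $n$. So $P\zeta$ has a nonzero limit as $n\to\infty$, and (22) gives (9). ■

## Appendix C. Proof of Theorem 5.2

Lemma A.4 applies and gives convergence. The pole of $\tilde G_k$ is $\tilde a=T_k(\hat\alpha)$. Write $L_k=L_k(\alpha)$. By (18), (20) and (21),

$$\tilde a-\alpha=\frac{L_k}{\mu_k}+\omega_k\Big(\frac{L_n}{\mu_n}-\frac{L_k}{\mu_k}\Big)+o_p(N^{-1/2}).$$

At $f=\alpha$, the filters $v_k$ and $v_n$ are the residuals of $zG/F$ on nested subspaces, so $(v_k,v_n)=\mu_n$. By (G), the two terms above are asymptotically independent. Thus $\sqrt N(\tilde a-\alpha)$ is asymptotically normal with variance

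$$\sigma^2\big[\mu_k^{-1}+\omega_k^2(\mu_n^{-1}-\mu_k^{-1})\big]=\lambda_{n,k}\,\sigma^2/\mu_k.$$

At the true plant, the derivatives of $B/A$ with respect to $a$ and $b_j$ are $zG/A_{\rm o}$ and $z^j/A_{\rm o}$. Hence $\sigma^2/\mu_k$ is the Cramér–Rao bound for the pole in the submodel.

Now take $f=\hat\alpha$ and write, for the fitted model,

$$\Delta/F=(\alpha-\tilde a)v_k+\sum_{j\le k}c_jh_j.$$

The residual (16) is orthogonal to each $h_j\tilde u$. By (15), this gives $c_j=-\langle h_ju,e\rangle+o_p(N^{-1/2})$, where $h_j$ may be evaluated at $f=\alpha$. These filters are orthonormal and orthogonal to $v_k$ and $v_n$. Also, $G-\tilde G_k=\Delta/(1-\tilde az)$, so

$$\|G-\tilde G_k\|_2^2=(1+o_p(1))\Big[\mu_k(\tilde a-\alpha)^2+\sum_jc_j^2\Big].$$

Now (G) gives (11).

The case $k=n$ shows that $\hat\theta-\theta^{\rm o}=O_p(N^{-1/2})$. By (15) and (16), $\Gamma_N\xrightarrow{p}\Gamma$ and $V(\hat\theta)\xrightarrow{p}\sigma^2$. The selection argument of Appendix B therefore proves the last assertion. ■

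## Appendix D. Proof of Theorem 5.3

Let $\beta>0$ and $0<c_1<\alpha/2$ be small constants, and put

$$\delta=c_1\min\{1,\alpha^{-n}N^{-1/2}\},\qquad f^*=\alpha-\delta,\qquad s=\sigma^2\sqrt{m-n}/N.$$

By (7), $\eta^2=o(s)$. Consider the event

$$E=\big\{Q_n(0)\ge\beta s,\quad Q_n(f^*)\le-\beta s,\quad L_n(f^*)\le-\beta\alpha^nN^{-1/2}\big\}.$$

*Step 1: the probability of $E$.* Given $u$, the vector $(\xi_n,\dots,\xi_m)$ is centered Gaussian with covariance $\sigma^2\Psi/N$, where $\Psi$ is within $O_p(m\eta)$ of the identity in operator norm. We may write this vector as $\sigma N^{-1/2}\Psi^{1/2}Z$, with $Z$ standard normal. The quadratic form $Q_n(f)$ has bounded operator norm and $m^2\eta\to0$, so

$$\frac{Q_n(f)}{s}=\sum_{i\ge1}f^{i-1}X_i+o_p(1),\qquad X_i=\frac{1}{\sqrt{m-n}}\sum_{l=n}^{m-i}Z_lZ_{l+i}.$$

The $X_i$ are uncorrelated and have variance at most one. Any fixed number of them converge jointly to independent standard normal variables, by the central limit theorem for sample autocovariances of white noise [13, Section 7.2]. Along any subsequence on which $f^*\to\bar f$, the first two conditions of $E$ therefore have limiting probability

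$$\pi(\beta,\bar f)=\Pr\Big\{X\ge\beta,\ \ X+\bar fX'/\sqrt{1-\bar f^2}\le-\beta\Big\},$$

where $X$ and $X'$ are independent standard normal. This function is continuous, and its value at $(0,\alpha)$ is $\arcsin(\alpha)/(2\pi)>2\alpha/13$.

The map $e\mapsto-e$ preserves the law of $(u,e)$, fixes $Q_n$ and changes the sign of $L_n$. By (G),

$$\Pr\{|L_n(f^*)|<\beta\alpha^nN^{-1/2}\}\le C\beta+o(1).$$

Consequently, along every sequence satisfying (7),

$$\liminf\Pr(E)\ge\tfrac12\Big(\min_{\alpha-c_1\le f\le\alpha}\pi(\beta,f)-C\beta\Big)>\frac{\alpha}{13},$$

provided that $\beta$ and $c_1$ are small enough.

*Step 2: the iterates stay below $f^*$.* For every $\epsilon>0$, we have $\alpha^n\eta\le\epsilon\alpha^{2n}+\eta^2/\epsilon$. Using this in (19) gives

$$J_n(0)\ge Q_n(0)-C\eta^2,$$

$$J_n(f^*)\le C\delta\alpha^{2n}+L_n(f^*)+Q_n(f^*)+C\eta^2+o(\alpha^nN^{-1/2}),$$

where $C$ does not depend on $\beta$ or $c_1$. Note that $\delta\alpha^{2n}\le c_1\alpha^nN^{-1/2}$. Fix $\beta$ and then $c_1\le\beta/(2C)$, both small enough for Step 1.

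On $E\cap\Omega_N$, for large $N$, we obtain $T_n(0)>0$ and $T_n(f^*)<f^*$. Since $T_n$ is increasing, it maps $[0,f^*]$ into itself. Every iterate therefore lies in $[0,\alpha-\delta]$.

*Step 3: shrinkage cannot correct the pole.* We have $\mathrm E|\xi_j|\le\sigma N^{-1/2}$. By Markov's inequality, we can fix $C_1$ so large that the event

$$E'=\Big\{\sum_jj\alpha^j|\xi_j|\le C_1N^{-1/2}\Big\}$$

satisfies $\Pr(E\cap E'\cap\Omega_N)\ge\alpha/13$ for all large $N$. We work on this intersection.

Let $f\in[0,\alpha-\delta]$, and let $(a,B)$ be a shrinkage estimate for $V_f$ with $|a|<1$. If $a>0$, then (8) says that the residual (16) has a nonnegative inner product with $x$. That is,

$$(a-f)\langle x,\nu\rangle\le\langle x,\Delta\tilde u/F\rangle+\langle x,\tilde e\rangle. \tag{23}$$

We bound the three inner products, using $x=zG\tilde u/F+\nu$.

- By (15), $\langle x,\nu\rangle\ge\sigma^2/2$ and $|x|\le C$.
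- The $j$th coefficient of $zG/F$ lies in $[0,j\alpha^{j-2}]$. Hence (15), Lemma A.3 and $E'$ give $|\langle x,\tilde e\rangle|\le CN^{-1/2}$.
- Beyond lag $n$, the coefficients of $\Delta$ are geometric with ratio $\alpha$, so $\|\Delta\|_*\le C\sqrt n\,\|\Delta\|_2$. Lemmas A.1 and A.2 and $n\eta\to0$ then give $|\Delta\tilde u/F|\le C\|\Delta\|_2$.

Thus (23) yields $a-f\le C\|\Delta\|_2+C_2N^{-1/2}$. Choose $n_0$ and $N_0$ so large that $C_2N^{-1/2}\le\delta/2$. Then

$$\alpha-a\ge\delta/2-C\|\Delta\|_2. \tag{24}$$

This also holds when $a\le0$, since $\delta<\alpha$.

*Step 4: sparsity exposes the error.* For $j\ge2$, the $j$th coefficient of $\Delta$ is $(\alpha-a)\alpha^{j-2}-b_j$, with $b_j=0$ for $j>n$. At least one of $b_2,\dots,b_{k+2}$ vanishes, so $\|\Delta\|_2\ge\alpha^k|\alpha-a|$. Together with (24), this gives

$$(1+C)\|\Delta\|_2\ge\alpha^k\delta/2.$$

Finally, $\|\Delta\|_2\le2\|G-B/(1-az)\|_2$, which proves (12). ■

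## Appendix E. Proof of Theorem 5.4

Convergence follows from Lemma A.4. Put $d=\alpha-\hat\alpha$ and $\tau=\alpha^{-2n}/N$, so that $\tau\to0$. By (21) and (G), $N\mu_nd^2/\sigma^2\Rightarrow\chi_1^2$. In particular, $d^2=O_p(\tau)$.

Let $V^{(k)}$ be the minimum of $V$ subject to $\deg B\le k$. By (16)–(18), at $f=\hat\alpha$,

$$V^{(k)}=|\tilde e|^2-|\Pi_k\tilde e|^2+d^2|\Pi_k^\perp v_k\tilde u|^2+2d\langle\Pi_k^\perp v_k\tilde u,\tilde e\rangle-J_k^2/D_k.$$

Take $k\in\{1,n\}$. Uniformly in $j$, the quantity $\langle h_j\tilde u,\tilde e\rangle$ differs by $o(N^{-1/2})$ from $\langle h_ju,e\rangle$ evaluated at $f=\alpha$. The latter has second moment at most $\sigma^2/N$, so $|\Pi_k\tilde e|^2=O_p(n/N)$. By Lemmas A.3 and A.4, the term linear in $d$ is $O_p(\alpha^{-n}/N)$. Both terms are $o_p(\tau)$, because $n\to\infty$.

For $k=n$, we have $J_n=0$ and $\mu_nd^2=o_p(\tau)$. For $k=1$, we use (20). The results are

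$$V^{(n)}=|\tilde e|^2+o_p(\tau),\qquad V^{(1)}=|\tilde e|^2+\Big(\mu_1-\frac{\mu_1^2}{\mu_1+\kappa}\Big)d^2+o_p(\tau).$$

Since $|\tilde e|^2\xrightarrow{p}\sigma^2$,

$$\varepsilon^*=\frac{V^{(1)}-V^{(n)}}{V^{(n)}}=\frac{\omega_1\mu_1d^2}{\sigma^2}+o_p(\tau).$$

The identity $\mu_n=\alpha^{2n-2}\mu_1$ now gives (13). Selection of $S$ requires $\varepsilon_N\ge\varepsilon^*$, and the limit in (13) has no atom at zero. ■

## Appendix F. Proofs of auxiliary results

### Proof of Lemma A.1

The bound on the maximum is the Gaussian union bound. For $\chi,\chi'\in\{u,e\}$, the variable $N\langle z^i\chi,z^j\chi'\rangle$ is a quadratic form in independent standard normal variables. Its matrix has operator norm $O(1)$ and squared Frobenius norm $O(N)$. By the Hanson–Wright inequality [14], it deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/N,t\})$.

The form vanishes unless $i,j<N$. Taking $t=CN\eta$ and a union bound therefore controls all pairs $(i,j)$. The mean is $\mathrm E[\chi_1\chi'_1]\,\delta_{ij}(N-j)_+$, and $j/N\le\eta j/\sqrt N$. Summing against $p_ir_j$ proves the lemma. ■

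### Proof of Lemma A.2

Write $W=1+w$ and $R=B_{\rm HO}-WG$, so that $\tilde e=\hat e+Ru$. Put $\Lambda=\|w\|_*+\|R\|_*$. For $j\ge1$, Lemma A.1 gives

$$\langle z^ju,\hat e\rangle=\xi_j-R_j+O(\eta\Lambda),\qquad\langle z^je,\hat e\rangle=\sigma^2w_j+O(\eta(1+\Lambda)). \tag{25}$$

The normal equations make $\hat e$ orthogonal to $z^ju$ and $z^jy$ for $1\le j\le m$. Hence, for $1\le j,l\le m$,

$$R_j=\xi_j+O(\eta\Lambda),\qquad\langle z^le,\hat e\rangle=-\sum_{i>m}\alpha^{i-l-1}\langle z^iu,\hat e\rangle. \tag{26}$$

For $j>m$, we have $R_j=-\alpha^{j-m-1}\vartheta$, where $\vartheta=\alpha^m+\sum_{l=1}^m\alpha^{m-l}w_l$. Substituting (25) into (26) gives

$$\sigma^2w_l=-\frac{\alpha^{m-l}}{1-\alpha^2}\,\vartheta+O(\eta(1+\Lambda)).$$

Multiply by $\alpha^{m-l}$ and sum over $l$. The coefficient of $\vartheta$ on the right is negative and $\alpha^m\le\eta$, so $\vartheta=O(\eta(1+\Lambda))$. The same bound follows for every $w_l$ and $R_j$. Thus $\Lambda\le Cm\eta(1+\Lambda)$, and so $\Lambda=O(m\eta)$. Returning to (25) and (26), we obtain

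$$w_l=O(\eta),\qquad R_j=O(\eta\alpha^{(j-m)_+}),\qquad\langle z^le,\hat e\rangle=O(\eta\alpha^{(m-l)_+})$$

for all $j,l\ge1$, and $R_j=\xi_j+O(m\eta^2)$ for $j\le m$.

Now split

$$\langle z^i\tilde e,\tilde e\rangle=\langle z^iWe,\hat e\rangle+\sum_jR_j\langle z^i\tilde e,z^ju\rangle.$$

By the bounds just obtained, the first term is $O(\eta\alpha^{(m-i)_+}+i\eta^2)$. In the sum, the indices $j\le i$ and $j>m$ contribute $O(i\eta^2)$.

For $i<j$, the sums defining $\langle z^ie,z^ju\rangle$ and $\xi_{j-i}$ differ in at most $i$ terms. Hence

$$\langle z^ie,z^ju\rangle=\xi_{j-i}+O(i\eta^2). \tag{27}$$

By (27) and $\|w\|_1=O(m\eta)$, each term with $i<j\le m$ equals $\xi_j\xi_{j-i}+O(m\eta^3)$. Since $m^2\eta^3=o(\eta^2)$, (14) follows. ■

### Proof of Lemma A.3

1) For $p=\sum_jc_jh_j$, we have $\|p\|_*\le C\sqrt k\,\|c\|_2$ and $\|pW\|_2=(1+O(m\eta))\|c\|_2$. Lemma A.1 then gives $|p\tilde u|^2=(1+O(m\eta))\|c\|_2^2$.

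2) By part 1 and (15),

$$|\Pi_kv_k\tilde u|=O(\alpha^km^{3/2}\eta),\qquad|\Pi_k\tilde e|+|\Pi_k\nu|=O(\sqrt m\,\eta).$$

Together with (15), these bounds give the first two assertions. They also give $\langle\Pi_k^\perp v_k\tilde u,\nu\rangle=O(\alpha^k\eta)$ and, through (17), the formula for $D_k$.

Next, multiply (14) by $f^{i-1}$ and sum over $i$. Since $m\bar\alpha^m=o(\eta)$,

$$\langle\nu,\tilde e\rangle=Q_1(f)+O(\eta^2), \tag{28}$$

which gives the third assertion.

3) By (17),

$$J_k=(\alpha-f)\big[|\Pi_k^\perp v_k\tilde u|^2+\langle\Pi_k^\perp v_k\tilde u,\nu\rangle\big]+\langle\Pi_k^\perp v_k\tilde u,\tilde e\rangle+\langle\Pi_k^\perp\nu,\tilde e\rangle.$$

It remains to show that the last term is $Q_k(f)+O(\eta^2)$. For $j<k$, (15) and (27) give

$$\langle h_j\tilde u,\tilde e\rangle=\xi_j+O(m\eta^2),\qquad\langle h_j\tilde u,\nu\rangle=\sum_{l=1}^{j-1}f^{j-l-1}\xi_l+O(m\eta^2+\eta\bar\alpha^{j}).$$

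For $j=k$, both inner products are $O(\eta)$. By part 1,

$$\langle\Pi_k\nu,\tilde e\rangle=\sum_{1\le l<j<k}f^{j-l-1}\xi_j\xi_l+O(\eta^2+m^2\eta^3).$$

Subtract this from (28). The terms with $l<k\le j$ sum to $O(\eta^2)$, and the remaining terms form $Q_k(f)$. This proves (19).

4) First project out the signals $z^j\tilde u$, $1\le j<k$, which do not depend on $f$. Then $T_k(f)-f$ is a fixed rational function of the projected inner products of $h_k\tilde u$, $x$ and $\tilde y$.

These three signals and their $f$-derivatives have the form $p\tilde u+r\tilde e$, with $p_0=0$ and $\|p\|_*,\|r\|_*=O(1)$. By (15) and part 1, the projected inner product of two such signals is

$$\sum_{j\ge k}p_jp'_j+\sigma^2(r,r')+o(1).$$

The denominators of the rational function are $1+o(1)$ and $D_k\ge\sigma^2/2$. Hence $T_k'=\bar T'+o(1)$ uniformly, where $\bar T$ is obtained by dropping the error terms:

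$$\bar T(f)=\alpha-(\alpha-f)\omega(f),\qquad\omega(f)=\frac{1}{1+\mu_k(f)/\kappa(f)}.$$

A direct calculation gives

$$\frac{d}{df}\log\frac{\mu_k(f)}{\kappa(f)}=\frac{2(\alpha-f)}{(1-\alpha f)(1-f^2)}.$$

So $(\alpha-f)\omega'(f)\le0$, and $\bar T'\ge\omega\ge c$ on $I$. Therefore $T_k'>0$ on $I$ for large $N$. ■

### Proof of Lemma A.4

Here $\alpha^k\ge N^{-1/4}$ for all $k\le n$. Hence $\eta=o(\alpha^k)$ and $m\eta^2=o(\alpha^kN^{-1/2})$, and (19) reduces to

$$J_k(f)=(\alpha-f)\mu_k(f)(1+o(1))+L_k(f)+o(\alpha^kN^{-1/2}).$$

Since $L_n=O(\alpha^n\eta)=o(\alpha^{2n})$, we have $J_n(0)>0>J_n(\bar\alpha)$. By Lemma A.3, the iterates increase to a zero $\hat\alpha\in I$ of $J_n$, and

$$|\hat\alpha-\alpha|\le C\alpha^{-n}\eta\le CN^{-1/4}\sqrt{\log N}.$$

Lemma A.1 and the bound on $\partial_fv_k$ give

$$|L_k(\hat\alpha)-L_k(\alpha)|\le C\alpha^k\eta\,|\hat\alpha-\alpha|=o(\alpha^kN^{-1/2}).$$

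This proves (20). Finally, $J_n(\hat\alpha)=0$, and $L_n(\alpha)=O_p(\alpha^nN^{-1/2})$ by (G). Thus (20) with $k=n$ gives (21). ■
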